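\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\RR{{\mathbb R}}
\newcommand\bx{{\bf x}}
\newcommand\by{{\bf y}}
\newcommand\bz{{\bf z}}
\newcommand\bu{{\bf u}}
\newcommand\bv{{\bf v}}
\newcommand\bw{{\bf w}}
\newcommand\bh{{\bf h}}
\newcommand\bA{{\bf A}}
\newcommand\bH{{\bf H}}
\newcommand\bW{{\bf W}}
\newcommand\one{{\bf 1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Sparsest signals from piecewise linear measurements]
{Recovery of sparsest signals from piecewise linear measurements, and the sharp exponent for integer data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun proved that if a matrix determines every $s$-sparse vector, then a single $\ell^q$-minimization with $q>0$ recovers all of them. We extend this theorem to piecewise linear measurements and polyhedral classes of signals, in the bounded and in the homogeneous case. The only further hypothesis is that each signal in the class is the unique sparsest solution for its own measurement. If the problem is described by integers of modulus at most $M$, then every $q<(2/3-o(1))/(s^2\log(M\sqrt s))$ works, whatever the dimensions and the conditioning. The constant $2/3$ is best possible, already for matrices.
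\end{abstract}

\maketitle

\section{Introduction and Main Results}

For $\bx\in\RR^n$, let $\|\bx\|_0$ count the nonzero entries of $\bx$, let $\|\bx\|_q^q=\sum_i|x_i|^q$ for $q>0$, and let $\|\bx\|_\infty=\max_i|x_i|$. For $1\le s\le n$, put $\Sigma_s=\{\bx:\|\bx\|_0\le s\}$. The vector $\bx_S$ is obtained from $\bx$ by setting the entries outside $S$ to zero.

\bigskip

Given a measurement map $F:\RR^n\to\RR^m$, a constraint set $P\subset\RR^n$ and a class of signals $X\subset P\cap\Sigma_s$, we ask for one exponent $q\in(0,1]$ such that every $\bx\in X$ is recovered by solving
\begin{equation}\label{min}
\min\|\by\|_q\quad\text{subject to}\quad \by\in P,\ \ F(\by)=F(\bx).
\end{equation}
The classical case is $F(\bx)=\bA\bx$, $P=\RR^n$ and $X=\Sigma_s$. There we write $q_s(\bA)$ for the supremum of the exponents $q\in(0,1]$ for which every $\bx\in\Sigma_s$ is the unique solution of \eqref{min}.

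\begin{prop}[Sun \cite{sun}]\label{sunprop}
If $\bA$ is injective on $\Sigma_s$, then $q_s(\bA)>0$.
\end{prop}

Sun's proof uses the restricted isometry constant $\delta_{2s}$, the least $\delta$ with $\big|\|\bA\bx\|_2^2-\|\bx\|_2^2\big|\le\delta\|\bx\|_2^2$ on $\Sigma_{2s}$. It gives $q_s(\bA)\ge(e/4-o(1))(1-\delta_{2s})$ as $\delta_{2s}\to1$. The constant $e/4$ was raised to $1.0873$ by Wu and Chen \cite{wuchen} and to $2$ by Wen, Li and Zhu \cite{wlz}. Zhang and Li \cite{zhangli} found the best bound that depends on $\delta_{2s}$ alone, matching the examples of Davies and Gribonval \cite{dg}. Bounds that involve $s$ as well as the conditioning of $\bA$ appear in \cite{wyp,yang}, and Chen and Gu \cite{chengu} deduced Proposition \ref{sunprop} from the continuity of the null space constant. These results concern linear measurements.

A second line of work fixes one measurement and shows that the $\ell^q$-minimizers are sparsest solutions when $q$ is small. See Fung and Mangasarian \cite{fm} for linear equations and inequalities, Peng, Yue and Li \cite{pyl} for linear equations, and You, Huang and Wang \cite{yhw} for real phaseless measurements. There the exponent depends on the measurement. Example (b) below shows that pointwise exponents need not have a positive lower bound, even on a compact class of signals.

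\bigskip

Our first result gives a common exponent without linearity, and without injectivity on $\Sigma_s$. A \emph{polyhedron} is the solution set of finitely many non-strict linear inequalities, and a \emph{polyhedral set} is a finite union of polyhedra. The map $F$ is \emph{piecewise linear} if $\RR^n$ is covered by finitely many polyhedra on each of which $F$ is affine. Such a map is Lipschitz. We call $(F,X,P)$ \emph{admissible} if $F$ is piecewise linear, $X$ and $P$ are nonempty polyhedral sets with $X\subset P\cap\Sigma_s$, and one of the following holds:
\begin{itemize}
\item[(B)] $X$ is bounded;
\item[(H)] $F({\bf 0})={\bf 0}$, and all the polyhedra that describe $F$, $X$ and $P$ are cones with apex ${\bf 0}$.
\end{itemize}
To allow for measurements that lose the sign of the signal, we fix $G=\{1\}$ or $G=\{1,-1\}$ and put
$$d(\bx,\by)=\min_{g\in G}\|\by-g\bx\|_\infty.$$
We say that \eqref{min} \emph{recovers} $\bx$ if $\bx$ is a solution and every solution $\by$ satisfies $d(\bx,\by)=0$. The signals and their competitors form the polyhedral set
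$$Z=\{(\bx,\by)\in X\times P:\ F(\bx)=F(\by)\}.$$

\begin{thm}\label{main1}
For an admissible triple $(F,X,P)$, the following are equivalent.
\begin{itemize}
\item[(i)] Each $\bx\in X$ is the unique sparsest solution for its measurement; that is, $\|\by\|_0>\|\bx\|_0$ whenever $(\bx,\by)\in Z$ and $d(\bx,\by)>0$.
\item[(ii)] There is $q_0\in(0,1]$ such that
\begin{equation}\label{growth}
\|\by\|_q^q\ \ge\ \|\bx\|_q^q+(1-q/q_0)\,d(\bx,\by)^q
\end{equation}
for all $(\bx,\by)\in Z$ and $0<q<q_0$.
\end{itemize}
In particular, under {\rm (i)}, the problem \eqref{min} recovers every $\bx\in X$ for every $0<q<q_0$.
\end{thm}

When $X=\Sigma_s$ and $P=\RR^n$, condition (i) says exactly that $F$ is injective on $\Sigma_s$ up to $G$. Proposition \ref{sunprop} is therefore the linear case of the first part of the next corollary.

\begin{cor}\label{cor}
In each of the following situations, \eqref{min} recovers all $\bx\in X$ simultaneously for every sufficiently small $q>0$.
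\begin{itemize}
\item[(1)] $X=\Sigma_s$, $P=\RR^n$, and $F$ is injective on $\Sigma_s$ up to $G$, where $F(\bx)$ is $\bA\bx$, or the vector of moduli $|\bA\bx|$, or the sorted list of the entries of $\bA\bx$, or the output of a ReLU network without biases.
\item[(2)] $F(\bx)=\bA\bx$, $P$ is $\RR^n$ or the nonnegative orthant, $X\subset P$ is a union of closed faces of orthants, and each $\bx\in X$ is the unique sparsest solution in $P$.
\end{itemize}
\end{cor}

For a generic real matrix $\bA$ with $2s$ rows, $|\bA\bx|$ determines each $\bx\in\Sigma_s$ up to sign \cite{wangxu}. By (1), one $\ell^q$-minimization then decodes all $s$-sparse signals from these $2s$ moduli. Part (2) says that Sun's theorem holds for each support, and for each sign pattern, separately. It applies to matrices with $\delta_{2s}\ge1$.

None of the three requirements for admissibility can be omitted. In the following examples $P=\RR^n$, $G=\{1\}$ and (i) holds, but no $q\in(0,1]$ recovers all of $X$.
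\begin{itemize}
\item[(a)] \emph{$F$ is not piecewise linear.} The map
$$F(\bx)=\big(x_1^3+x_2-x_1^2x_2,\ x_2^2-x_1x_2\big)$$
is injective on $X=\Sigma_1\subset\RR^2$. However, $F(t,0)=F(t^3,t^3)$, and $2t^{3q}<t^q$ for small $t>0$. The failure persists on $\Sigma_1\cap[-1,1]^2$.
\item[(b)] \emph{$X$ is not polyhedral.} Let $F$ be linear with kernel spanned by $(1,1,1,-1,-1)$, and let $X=\{(t,t+t^2,t+2t^2,0,0):0\le t\le1\}$. Every other solution has at least four nonzero entries. However, the solution $(0,t^2,2t^2,t,t)$ has smaller $\ell^q$-norm than the signal when $t>0$ is small.
\item[(c)] \emph{Neither {\rm (B)} nor {\rm (H)} holds.} The map $F(\bx)=(x_1+2x_2,\min\{|x_1|,1\})$ is injective on $X=\Sigma_1\subset\RR^2$. However, $F(t,0)=F(1,(t-1)/2)$ for $t\ge1$, and $1+((t-1)/2)^q<t^q$ for large $t$.
\end{itemize}

\bigskip

Our second result makes the exponent explicit, again under the bare hypothesis (i). Let $M\ge1$ be an integer. We say that $Z$ has \emph{height at most $M$} if it is a finite union of polyhedra $\{\bz\in\RR^{2n}:\bW\bz\le\bw\}$ in which all entries of $\bW$ and $\bw$ are integers in $[-M,M]$. This holds in all the examples of Corollary \ref{cor} that are built from one matrix $\bA$, provided that the entries of $\bA$ are integers in $[-M,M]$.

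\begin{thm}\label{main2}
Let $(F,X,P)$ be admissible and satisfy {\rm (i)}. If $Z$ has height at most $M$, then \eqref{growth} holds with
\begin{equation}\label{q0}
q_0=\frac{2}{(s+1)(3s+14)\log\big(M\sqrt{2s+1}\big)}.
\end{equation}
\end{thm}

This exponent does not depend on $m$, on $n$, on the number of linear pieces, or on any condition number. For instance, whenever a matrix with entries in $\{0,\pm1\}$ is injective on $\Sigma_s$, every $q<(4/3-o(1))/(s^2\log s)$ recovers $\Sigma_s$.

\bigskip

Our third result shows that \eqref{q0} is sharp, including its leading constant, already in the classical case. Let $Q(s,M)$ be the infimum of $q_s(\bA)$ over the matrices $\bA$, of all sizes, that are injective on $\Sigma_s$ and have integer entries in $[-M,M]$. Define $\tau_s>0$ by
\begin{equation}\label{tau}
\sum_{j=s}^{2s}e^{-j\tau_s}=s.
\end{equation}

\begin{thm}\label{main3}
As $sM\to\infty$,
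\begin{equation}\label{sharp}
Q(s,M)=(1+o(1))\,\frac{\tau_s}{\log(M\sqrt s)}.
\end{equation}
Moreover, $s^2\tau_s\to2/3$ as $s\to\infty$. Hence the ratio of $Q(s,M)$ to the exponent \eqref{q0} tends to $1$ as $s\to\infty$, uniformly in $M$.
\end{thm}

Bounds of the form $q_s(\bA)\ge c(1-\delta_{2s})$ are far from this. The extremal matrices constructed below for large $s$ satisfy $1-\delta_{2s}\le(M\sqrt s)^{-(4-o(1))s}$, however they are rescaled. That matrices with entries $\pm1$ can be superexponentially ill-conditioned is due to Alon and Vu \cite{alonvu}. We need to control the size of every entry of a kernel vector, and we use a direct construction for that purpose.

\bigskip

Finally, the recovery in Theorem \ref{main1} tolerates noise and signals that lie outside $X$.

\begin{thm}\label{main4}
Let $(F,X,P)$ be admissible and satisfy {\rm (i)}, and let $0<q<q_0$, with $q_0$ as in Theorem \ref{main1}. There is a constant $C=C(F,X,P,q)$ with the following property. If $\bx\in P$, $\|F(\bx)-\bz\|_2\le\epsilon$, and $\hat\bx$ minimizes $\|\by\|_q$ over the $\by\in P$ with $\|F(\by)-\bz\|_2\le\epsilon$, then
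$$d(\bx,\hat\bx)\le C\big({\rm dist}(\bx,X)+\epsilon\big).$$
\end{thm}

In the classical case, the stability theorems of \cite{sun,wlz,zhangli} have constants that depend only on $\delta_{2s}$ and $q$. Theorem \ref{main4} covers many more problems, but we do not claim such uniformity for $C$.

\section{Proofs}

We prove Theorems \ref{main1} and \ref{main2} together, and then Theorems \ref{main4} and \ref{main3}.

Let $x_1^*\ge x_2^*\ge\cdots$ be the moduli of the entries of $\bx$ in decreasing order. We put $x_0^*=\infty$, $x_j^*=0$ for $j>n$, and
$$\sigma_j(\bx)=\sum_{i>j}x_i^*.$$
The all-ones vector is denoted by $\one$.

\subsection{Proof of Theorems \ref{main1} and \ref{main2}}

The proof rests on three lemmas. The first is Hoffman's error bound \cite{hoffman}. Versions in terms of subdeterminants are standard; see \cite{cgst}. We include the short proof in order to fix the constant.

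\begin{lem}\label{hoffman}
Let $\bW$ be a real matrix with $N$ columns. Let $\Delta\ge1$ bound the moduli of the entries of the inverses of all its nonsingular square submatrices. Suppose that the system $\bW\bz'\le\bw$ is solvable, and that $\bW\bz\le\bw+\epsilon\one$ with $\epsilon\ge0$. Then the system has a solution $\bz'$ with
$$\|\bz-\bz'\|_\infty\le N^{3/2}\Delta\epsilon.$$
If $\bW$ has integer entries in $[-M,M]$, one may take $\Delta=(M\sqrt N)^{N-1}$.
\end{lem}

\begin{proof}
Let $\bz'$ be the solution closest to $\bz$ in the Euclidean norm, and assume that $\bv=\bz-\bz'\ne{\bf 0}$. By the optimality conditions and Carath\'eodory's theorem, $\bv=\bW_I^T\lambda$. Here $\lambda\ge0$, and $\bW_I$ consists of linearly independent rows whose constraints are tight at $\bz'$. Hence
$$\|\bv\|_2^2=\lambda^T\bW_I(\bz-\bz')\le\epsilon\|\lambda\|_1.$$
Solving for $\lambda$ from a nonsingular $\#I\times\#I$ submatrix of $\bW_I$ gives
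$$\|\lambda\|_1\le N\Delta\|\bv\|_1\le N^{3/2}\Delta\|\bv\|_2.$$
Thus $\|\bv\|_2\le N^{3/2}\Delta\epsilon$. The last assertion follows from Cramer's rule and Hadamard's inequality, since a nonzero integer determinant has modulus at least one.
\end{proof}

The second lemma turns the counting condition (i) into $s+1$ inequalities, one for each scale of the signal. They take the place of the restricted isometry property.

\begin{lem}\label{scales}
Let $(F,X,P)$ be admissible and satisfy {\rm (i)}. There are constants $1\le K_0\le\dots\le K_s$ such that
\begin{equation}\label{key}
\min\{x_j^*,\,d(\bx,\by)\}\le K_j\,\sigma_j(\by)
\end{equation}
for all $(\bx,\by)\in Z$ and $0\le j\le s$. If $Z$ has height at most $M$, one may take
\begin{equation}\label{Kj}
K_j=2N(M\sqrt N)^N,\qquad N=s+j+1.
\end{equation}
If, in addition, all the right-hand sides $\bw$ in the description of $Z$ vanish, one may take $N=s+j$ in \eqref{Kj}.
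\end{lem}

\begin{proof}
Write $Z$ as a finite union of polyhedra, and let $\{\bz:\bW\bz\le\bw\}$ be one of them that contains $(\bx,\by)$. Consider the cone
$$\Gamma=\{(\bu,\bv,t)\in\RR^n\times\RR^n\times\RR:\ \bW(\bu,\bv)\le t\bw,\ t\ge0\}.$$
We claim that every $(\bu,\bv,t)\in\Gamma$ satisfies
\begin{equation}\label{dichotomy}
d(\bu,\bv)=0\quad\text{or}\quad\|\bu\|_0<\|\bv\|_0.
\end{equation}
If $t>0$, this follows from (i), because $(\bu,\bv)/t\in Z$. If $t=0$, then $(\bx,\by)+r(\bu,\bv)\in Z$ for all $r\ge0$. In case (B) this forces $\bu={\bf 0}$, and \eqref{dichotomy} is clear. In case (H) the set $Z$ is a closed cone. Dividing by $r$ and letting $r\to\infty$ gives $(\bu,\bv)\in Z$, so (i) applies again.

Fix $0\le j\le s$. Let $S$ be a set of $s$ indices containing the support of $\bx$, and let $T$ index $j$ entries of $\by$ of largest modulus. In the inequalities defining $\Gamma$, set $u_i=0$ for $i\notin S$ and $v_i=0$ for $i\notin T$. This leaves a homogeneous, hence solvable, system in $N=s+j+1$ unknowns.

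Let $M\ge1$ bound the moduli of the entries of $\bW$ and $\bw$. The point $(\bx,\by_T,1)$ violates each inequality of the reduced system by at most $M\sigma_j(\by)$. Lemma \ref{hoffman} gives $(\bu,\bv,t)\in\Gamma$, with $\bv$ supported in $T$, such that
$$\|\bx-\bu\|_\infty\le L\sigma_j(\by),\qquad \|\by_T-\bv\|_\infty\le L\sigma_j(\by),$$
where $L=N^{3/2}\Delta M\ge1$ and $\Delta$ belongs to the reduced system. The entries of $\by$ outside $T$ have modulus at most $\sigma_j(\by)$, so $\|\by-\bv\|_\infty\le L\sigma_j(\by)$ as well.

Now apply \eqref{dichotomy}. If $d(\bu,\bv)=0$, then $d(\bx,\by)\le2L\sigma_j(\by)$. Otherwise $\|\bu\|_0<\|\bv\|_0\le j$. Then $j\ge1$, and $\bu$ vanishes at one of the $j$ largest entries of $\bx$, so that $x_j^*\le L\sigma_j(\by)$. In both cases \eqref{key} holds with the constant $2L$.

Only finitely many reduced systems occur, so we may let all $K_j$ be the largest of the numbers $2L$. For integer data, Lemma \ref{hoffman} allows $L=N(M\sqrt N)^N$, which gives \eqref{Kj}. If $\bw={\bf 0}$, the unknown $t$ can be fixed at $1$, and $s+j$ unknowns remain.
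\end{proof}

The third lemma converts \eqref{key} into an inequality between $\ell^q$-norms, with no loss in $n$.

\begin{lem}\label{convert}
Let $\bx\in\Sigma_s$ and $\by\in\RR^n$ satisfy \eqref{key} for $0\le j\le s$, where $1\le K_0\le\dots\le K_s$. Put $d=d(\bx,\by)$ and $\Lambda_j=2(s+1)K_j$. Then, for $0<q\le1$,
\begin{equation}\label{gap}
\|\by\|_q^q-\|\bx\|_q^q\ \ge\ (2d)^q\Big(\sum_{j=0}^s\Lambda_j^{-q}-s\Big).
\end{equation}
\end{lem}

\begin{proof}
We may assume that $d>0$. Put $a_j=\min\{x_j^*,d\}$ and $\mu_j=2a_j/\Lambda_j$. Then $a_0=d$ and $d\ge\mu_0\ge\dots\ge\mu_s$, and \eqref{key} reads $\sigma_j(\by)\ge(s+1)\mu_j$. We first show that
\begin{equation}\label{trunc}
\sum_{i=1}^n\min\{|y_i|,d\}^q\ \ge\ \sum_{j=0}^s\mu_j^q.
\end{equation}
This is clear if $y_{j+1}^*\ge\mu_j$ for all $0\le j\le s$. Otherwise let $k$ be the first index with $y_{k+1}^*<\mu_k$. The $k$ largest entries of $\by$ contribute at least $\sum_{j<k}\mu_j^q$ to the left side. The other entries have modulus less than $\mu_k\le d$, so they contribute
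$$\sum_{i>k}(y_i^*)^q\ge\mu_k^{q-1}\sigma_k(\by)\ge(s+1)\mu_k^q\ge\sum_{j=k}^s\mu_j^q.$$
This proves \eqref{trunc}.

Next, if $a,b\ge0$ and $|a-b|\le d$, then
\begin{equation}\label{scalar}
b^q-a^q\ \ge\ \min\{b,d\}^q-\big(2\min\{a,d\}\big)^q.
\end{equation}
Indeed, if $a\le2d$, then $a\le2\min\{a,d\}$, and \eqref{scalar} is immediate. If $a>2d$, then $b>d$, and concavity gives $a^q-b^q\le(b+d)^q-b^q\le(2d)^q-d^q$.

We apply \eqref{scalar} with $a=|x_i|$ and $b=|y_i|$, and sum over $i$. By \eqref{trunc} and the sparsity of $\bx$,
\begin{align*}
\|\by\|_q^q-\|\bx\|_q^q&\ge\sum_{j=0}^s\mu_j^q-\sum_{j=1}^s(2a_j)^q\\
&=(2d)^q\Lambda_0^{-q}-\sum_{j=1}^s(2a_j)^q\big(1-\Lambda_j^{-q}\big).
\end{align*}
Since $a_j\le d$ and $\Lambda_j\ge1$, this implies \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Assume (i). By Lemmas \ref{scales} and \ref{convert}, the inequality \eqref{gap} holds on $Z$. Since $\Lambda^{-q}\ge1-q\log\Lambda$, we obtain \eqref{growth} for any $q_0\in(0,1]$ such that
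\begin{equation}\label{q0general}
q_0\sum_{j=0}^s\log\Lambda_j\le1.
\end{equation}
Conversely, assume (ii), and let $(\bx,\by)\in Z$ with $d(\bx,\by)>0$. Letting $q\to0$ in \eqref{growth} gives $\|\by\|_0\ge\|\bx\|_0+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Put $B=M\sqrt{2s+1}$. By \eqref{Kj} and the inequality $4(s+1)\le(2s+1)^2$,
$$\Lambda_j\le4(s+1)(2s+1)B^{s+j+1}\le B^{s+j+7}.$$
Hence $\sum_{j=0}^s\log\Lambda_j\le\frac12(s+1)(3s+14)\log B$. The number \eqref{q0} is less than one and satisfies \eqref{q0general}.
\end{proof}

\subsection{Proof of Theorem \ref{main4}}

All constants in this proof depend only on $F$, $X$, $P$ and $q$. Put $\rho={\rm dist}(\bx,X)+\epsilon$, and let $\bx_0$ be a point of $X$ closest to $\bx$. Since $\bx$ is feasible, $\|\hat\bx\|_q\le\|\bx\|_q$. Since $F$ is Lipschitz,
$$\|F(\bx_0)-F(\hat\bx)\|_\infty\le C_1\rho.$$
Write $X\times P$ as a finite union of polyhedra on each of which the map $(\bu,\bv)\mapsto F(\bu)-F(\bv)$ is affine. In case (H), take these polyhedra to be cones. Let $R$ be one of them that contains $(\bx_0,\hat\bx)$.

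Suppose first that $R\cap Z\ne\emptyset$. Lemma \ref{hoffman}, applied to the polyhedron $R\cap Z$, gives $(\bu,\bv)\in Z$ with $\|\bu-\bx\|_\infty\le C_2\rho$ and $\|\bv-\hat\bx\|_\infty\le C_2\rho$. By \eqref{growth} and the subadditivity of $\|\cdot\|_q^q$,
\begin{align*}
(1-q/q_0)\,d(\bu,\bv)^q&\le\|\bv\|_q^q-\|\bu\|_q^q\\
&\le\|\hat\bx\|_q^q-\|\bx\|_q^q+2n(C_2\rho)^q\le2n(C_2\rho)^q.
\end{align*}
Hence $d(\bx,\hat\bx)\le d(\bu,\bv)+2C_2\rho\le C_3\rho$.

Suppose now that $R\cap Z=\emptyset$. In case (H) this intersection contains the origin, so we are in case (B). The function $\|F(\bu)-F(\bv)\|_\infty$ attains its infimum over $R$, because minimizing it is a linear program. That infimum is therefore positive, and so $\rho\ge c$ for a constant $c>0$. As $X$ is bounded,
$$d(\bx,\hat\bx)\le\|\bx\|_\infty+\|\hat\bx\|_\infty\le2\|\bx\|_q\le C_4(1+\rho)\le C_4(1+1/c)\rho.$$
This completes the proof. \qed

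\subsection{Proof of Theorem \ref{main3}}

The upper bounds come from $2s\times(2s+1)$ matrices $\bA$ whose kernel is spanned by a vector $\bh$ with no zero entry. Such a matrix is injective on $\Sigma_s$. If $\#S=s$ and
\begin{equation}\label{fail}
\|\bh_{S^c}\|_q\le\|\bh_S\|_q,
\end{equation}
then $\ell^q$-minimization does not recover $\bh_S$, because $\bA\bh_S=\bA(-\bh_{S^c})$. The next lemma provides a kernel vector for which all the inequalities \eqref{key} are nearly tight at once, on the logarithmic scale.

\begin{lem}\label{construction}
Let $M\ge1$ be an integer, let $b\ge4$ be a power of two, let $s\ge10b$, and put $\beta=M\sqrt b$. There is a $2s\times(2s+1)$ matrix with entries in $\{0,\pm1,\pm M\}$ whose kernel is spanned by a vector $\bh$ with
\begin{equation}\label{profile}
|h_i|\ge\tfrac23\quad(1\le i\le s),\qquad
0<|h_{s+1+j}|\le\beta^{-(s+j-8b)}\quad(0\le j\le s).
\end{equation}
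\end{lem}

\begin{proof}
We build a homogeneous linear system, starting from a single unknown $w$. Each stage adds as many equations as unknowns, and the new unknowns are uniquely determined by the earlier ones. The solution space thus remains one-dimensional, and $\bh$ will be the solution with $w=1$.

\smallskip
\emph{Step 1: one block.} Let $\bH=(H_{ik})$ be the Sylvester--Hadamard matrix of order $b$. Its entries are $\pm1$, it satisfies $\bH^2=b{\bf I}$, and $\bH\one=(b,0,\dots,0)^T$. A \emph{block} with input $u_0$ has $2b$ new unknowns $u_1,\dots,u_b,v_1,\dots,v_b$ and the $2b$ equations
\begin{equation}\label{block}
\bv=M\bH(u_1,\dots,u_b)^T,\qquad(u_0,\dots,u_{b-1})^T=M\bH\bv.
\end{equation}
Given the first group of equations, the second is equivalent to $u_{i-1}=\beta^2u_i$ for $1\le i\le b$. So \eqref{block} has a unique solution for each $u_0$, and $u_i=\beta^{-2i}u_0$. We call $u_b$ the output. Since $\beta^2\ge4$, we have $\sum_{i\ge2}|u_i|\le|u_1|/3$, and therefore
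$$\tfrac23M|u_1|\le|v_i|\le\tfrac43M|u_1|\le\tfrac13|u_0|.$$
If $u_0\ne0$, all the new unknowns are thus nonzero and have modulus at most $|u_0|/3$.

\smallskip
\emph{Step 2: a chain of blocks.} Put $l=\lfloor(s-1-2\log_2b)/(2b)\rfloor$. Since $1+2\log_2b\le2b$,
\begin{equation}\label{length}
s-4b\le2bl\le s-1-2\log_2b.
\end{equation}
Take $2l$ blocks. The first has input $w$, and each later block takes the preceding output as its input. When $w=1$, the new unknowns of the $k$th block are nonzero and have modulus at most $\beta^{-2b(k-1)}/3$. The last output is $\beta^{-4bl}$.

We also need an unknown $\bar w$ equal to $bw$. The two equations $\zeta_1=\zeta$ and $\zeta_2=\zeta+\zeta_1$ double a given unknown $\zeta$. Repeating this produces $\bar w$ at the cost of $2\log_2b$ unknowns, each of which is at least $1$ when $w=1$.

\smallskip
\emph{Step 3: raising the first half of the chain.} Replace each new unknown $\xi$ of the first $l$ blocks by $\xi'=\xi+w$. This change of variables is invertible, and $\xi'\ge2/3$ when $w=1$.

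We check that the coefficients stay in $\{0,\pm1,\pm M\}$. Each equation in \eqref{block} has the form $\xi-M\sum_kH_{ik}\xi_k=0$, where $\xi$ is not one of the $\xi_k$. In the first $l$ blocks, using $\bar w=bw$, it becomes
$$(\xi'-w)-M\sum_kH_{ik}\xi_k'+M\epsilon_i\bar w=0,$$
where $\epsilon_1=1$ and $\epsilon_i=0$ for $i>1$. In the one equation in which $\xi$ is $w$ itself, the term $\xi'-w$ is to be read as $w$. In the remaining blocks, the only change is that the input of block $l+1$, which has coefficient $1$, becomes $\xi'-w$. All these coefficients are allowed.

\smallskip
\emph{Step 4: counting.} Consider $w$, the unknowns used for doubling, and the unknowns $\xi'$. There are $1+2\log_2b+2bl\le s$ of them. Add copies of $w$ until there are exactly $s$. These give $h_1,\dots,h_s$.

List the $2bl$ new unknowns of the last $l$ blocks, block by block. Append copies of the last output until the list has $s+1$ members, and number them by $j=0,\dots,s$. If member $j$ belongs to block $l+k$, then $j<2bk$, and by \eqref{length} its modulus is at most
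$$\beta^{-2b(l+k-1)}\le\beta^{-(s+j-6b)}.$$
If it is an appended copy, its modulus is $\beta^{-4bl}\le\beta^{-(2s-8b)}\le\beta^{-(s+j-8b)}$. We now have $2s+1$ unknowns and $2s$ equations, and \eqref{profile} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
We begin with an expansion. Suppose that $s\to\infty$, that $e_0,\dots,e_s\in(0,2s]$, and that $\sum_je_j=(3/2+o(1))s^2$. For fixed $c>0$, the inequalities $1-u\le e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, give
\begin{equation}\label{expand}
\sum_{j=0}^s\exp(-ce_j/s^2)=s+1-\tfrac32c+o(1).
\end{equation}
With $e_j=s+j$, this shows that $s^2\tau_s\to2/3$.

Every sequence of pairs $(s,M)$ with $sM\to\infty$ has a subsequence along which either $s\to\infty$, or $s$ is constant and $M\to\infty$. It suffices to prove \eqref{sharp} in these two cases.

\smallskip
\emph{Case I: $s\to\infty$, with $M\ge1$ arbitrary.} Theorem \ref{main2} gives
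$$Q(s,M)\ge\frac{2/3-o(1)}{s^2\log(M\sqrt s)}.$$
For the reverse inequality, apply Lemma \ref{construction} with the power of two $b$ that satisfies $s/\log s\le b<2s/\log s$. Then $b=o(s)$, and $\log\beta=(1-o(1))\log(M\sqrt s)$ uniformly in $M$. Let $S=\{1,\dots,s\}$ and $e_j=s+j-8b-1$. Since $2/3\ge\beta^{-1}$, it follows from \eqref{profile} that \eqref{fail} holds whenever
$$\sum_{j=0}^s\beta^{-qe_j}\le s.$$
Fix $c>2/3$. By \eqref{expand} and monotonicity in $q$, this is true for all $q\ge c/(s^2\log\beta)$ once $s$ is large. Thus $Q(s,M)\le c/(s^2\log\beta)$ for large $s$, and \eqref{sharp} follows.

\smallskip
\emph{Case II: $s$ is fixed and $M\to\infty$.} In the classical case, $Z$ is described by homogeneous equations. Lemmas \ref{scales} and \ref{convert} therefore apply with $\Lambda_j=C_{s,j}M^{s+j}$, where $C_{s,j}$ does not depend on $M$ or on the matrix. Fix $0<c<\tau_s$ and put $q=c/\log M$. Then
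$$\sum_{j=0}^s\Lambda_j^{-q}\longrightarrow\sum_{j=s}^{2s}e^{-cj}>s.$$
By \eqref{gap}, $Q(s,M)\ge c/\log M$ for large $M$.

For the reverse inequality, let $M\ge3$ and consider the equations
$$w_{j-1}=(M-1)w_j,\qquad1\le j\le2s.$$
Replace $w_j$ by $w_j'=w_j+w_0$ for $1\le j\le s-1$. The coefficients of the new system belong to $\{0,\pm1,M-2,1-M,M\}$. Its solution with $w_0=1$ has $s$ entries that are at least $1$, and its other entries are $(M-1)^{-j}$ for $s\le j\le2s$. By \eqref{tau}, the inequality \eqref{fail} holds whenever $q\log(M-1)\ge\tau_s$. Hence $Q(s,M)\le\tau_s/\log(M-1)$, which completes the proof.
\end{proof}

We end by verifying the statement about $\delta_{2s}$ made after Theorem \ref{main3}. Let $\bA$ be any nonzero multiple of the matrix used in Case I, and suppose that $\delta_{2s}<1$. Setting the last entry of $\bh$ to zero gives $\bh'\in\Sigma_{2s}$ with $\|\bh'\|_2\ge1$ and $\|\bA\bh'\|_2^2\le(1+\delta_{2s})h_{2s+1}^2$. Therefore
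$$1-\delta_{2s}\le2\beta^{-2(2s-8b)}=(M\sqrt s)^{-(4-o(1))s}.$$

\end{document}
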